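# Cautious multilabel predictions from marginal bounds: a short proof by rank sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Destercke showed that, under the Hamming loss or the ranking loss, the undominated predictions of a set of probabilities can be outer-approximated from label-wise probability bounds. We give a short, self-contained proof of this result at full strength. The simplification concerns the ranking loss, which we write as a sum of ranks, following Mann and Whitney. Exchanging two labels then changes only two terms, so the proof needs no case analysis, no joint probabilities of label pairs and no calculus of lower expectations. The same argument covers the weighted ranking loss, which the original paper left open.

*Keywords:* multilabel, credal sets, maximality, ranking loss, rank sums

## 1. Introduction

A multilabel classifier must say which of $m$ labels are relevant to an instance, or rank them by relevance. When data are scarce, its uncertainty can be described by a set of probabilities. The natural output is then the set of all predictions that no competitor beats under every probability in the set. With $2^m$ vectors or $m!$ rankings to compare, this output is expensive to compute.

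The main result of Destercke [7, Propositions 1 and 2] is that $2m$ marginal bounds suffice to enclose it, for both the Hamming and the ranking loss. The Hamming half is elementary, and the work lies in the ranking half. There, the proof in [7] exchanges two labels and distinguishes three cases according to their relevance. It tracks every label ranked between them, converts joint events into marginal ones through a lemma, and finally applies the properties of lower expectations.

Later work has looked at exact inference. Carranza Alarcón and Destercke [2] treat the Hamming loss by linearity of expectation. For the ranking loss, the closest work is by Carranza Alarcón and Nguyen [3, Lemma 1 and Proposition 1]. They expand the risk in pairwise joint probabilities, and reduce the comparison of two rankings to a sum of marginal differences over the pairs on which the rankings disagree. To recover Destercke's result this way, one must still list the pairs reversed by an exchange and cancel the intermediate labels. The analysis of a single probability by Dembczyński et al. [5] also proceeds pair by pair.

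In this paper, we count the ranking loss one label at a time, so that the intermediate labels never enter the comparison. The ingredients are classical. The counting identity is the relation between the Mann–Whitney statistic and the rank sum [9], used in online ranking by Ailon [1] and by Chaudhuri and Tewari [4]. The exchange step is the usual one behind the rearrangement inequality [8]. Our contribution is to apply them to Destercke's theorem, which to our knowledge has not been done. No cited result is used in the proofs.

Section 2 fixes the notation. Section 3 proves the theorem, for the Hamming loss in Section 3.1 and for the ranking loss in Section 3.2, and then considers weighted losses.

## 2. Preliminaries

This section gives the few definitions we need.

### 2.1. Labels and probability sets

The labels are $\lambda_1,\dots,\lambda_m$. An observation is a vector $y\in\mathscr Y=\{0,1\}^m$, where $y_i=1$ means that $\lambda_i$ is relevant. We write $|y|=\sum_i y_i$.

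For a fixed instance, uncertainty is described by a nonempty set $\mathscr P$ of probabilities on $\mathscr Y$. The set is convex in [7], but we need neither convexity nor closedness. For an event $A$, let

$$\underline P(A)=\inf_{P\in\mathscr P}P(A),\qquad \overline P(A)=\sup_{P\in\mathscr P}P(A).$$

The lower and upper expectations $\underline{\mathbb E}$ and $\overline{\mathbb E}$ are defined from $\mathbb E_P$ in the same way.

### 2.2. Maximal predictions

Given a set $\mathscr A$ of predictions and a loss $\ell:\mathscr A\times\mathscr Y\to\mathbb R$, a prediction $a'$ *dominates* $a$ if

$$\inf_{P\in\mathscr P}\mathbb E_P\big(\ell(a,\cdot)-\ell(a',\cdot)\big)>0. \tag{1}$$

A prediction is *maximal* if none dominates it [10]. To exclude $a$, it is therefore not enough to show that $a$ is suboptimal for each $P$. We must exhibit one competitor that improves on $a$ by a positive margin, with both the competitor and the margin independent of $P$.

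## 3. Outer approximations from marginal bounds

Propositions 1 and 2 below are those of [7]. In each proof, we take a prediction that contradicts the marginal bounds and show that correcting it produces a dominating one.

### 3.1. The Hamming loss

Here $\mathscr A=\mathscr Y$ and

$$\ell_H(a,y)=\frac1m\sum_{i=1}^m\mathbf 1_{(a_i\ne y_i)}.$$

For a single probability, it is optimal to threshold each marginal at $1/2$ [6]. Let $\hat Y_{\ell_H}$ be the set of maximal vectors. A partial vector in $\{0,1,*\}^m$ is identified with the set of its binary completions.

**Proposition 1.** *Define the partial vector $\hat Y^*$ by*

$$\hat Y^*_j=\begin{cases}1&\text{if }\underline P(y_j=1)>1/2,\\ 0&\text{if }\underline P(y_j=0)>1/2,\\ *&\text{otherwise.}\end{cases}$$

*Then $\hat Y_{\ell_H}\subseteq\hat Y^*$.*

*Proof.* If $a\notin\hat Y^*$, there are $j$ and $c\in\{0,1\}$ with $\underline P(y_j=c)>1/2$ and $a_j\ne c$. Obtain $a'$ by changing $a_j$ to $c$. Only the $j$th term of the loss changes, so for every $P\in\mathscr P$,

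$$m\,\mathbb E_P\big(\ell_H(a,\cdot)-\ell_H(a',\cdot)\big)=P(y_j=c)-P(y_j\ne c)\ \ge\ 2\underline P(y_j=c)-1>0.$$

Hence $a'$ dominates $a$. ∎

This is the coordinate flip of [7], evaluated by linearity as in [2, Lemma 1]. We include it for completeness and claim no new idea for it.

### 3.2. The ranking loss

A prediction is now a permutation $r$ of $\{1,\dots,m\}$, where $r(i)$ is the position of $\lambda_i$ and position $1$ is the top. The loss counts the pairs in which an irrelevant label is placed above a relevant one:

$$\ell_R(r,y)=\#\{(i,j): y_i=1,\ y_j=0,\ r(j)<r(i)\}.$$

For a single probability, it is optimal to sort the labels by decreasing marginal [6]. Let $\hat R_{\ell_R}$ be the set of maximal rankings.

**Proposition 2.** *Let $\hat R^*$ be the set of linear extensions of the partial order*

$$\lambda_i\succ\lambda_j\iff\underline P(y_i=1)>\overline P(y_j=1),$$

*that is, the set of rankings with $r(i)<r(j)$ whenever $\lambda_i\succ\lambda_j$. Then $\hat R_{\ell_R}\subseteq\hat R^*$.*

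*Proof.* Read a ranking $r$ from the top. If $\lambda_k$ is the $t$th relevant label met, then exactly $r(k)-t$ irrelevant labels lie above it. Summing over the relevant labels gives

$$\ell_R(r,y)=\sum_{k=1}^m r(k)\,y_k-\sum_{t=1}^{|y|}t, \tag{2}$$

where the last sum does not depend on $r$.

If $r\notin\hat R^*$, there are labels $\lambda_i\succ\lambda_j$ with $r(i)>r(j)$. Obtain $r'$ by exchanging their positions. Only the terms $k=i$ and $k=j$ of (2) change, so

$$\ell_R(r,y)-\ell_R(r',y)=\big(r(i)-r(j)\big)(y_i-y_j). \tag{3}$$

Since $r(i)-r(j)\ge1$, the expectation of (3) under every $P\in\mathscr P$ is at least $\underline P(y_i=1)-\overline P(y_j=1)>0$. Hence $r'$ dominates $r$. ∎

This completes the proof of the theorem. It is also observed in [7] that both inclusions can be strict. One example shows this for both.

**Example 1.** Let $m=2$, and let $\mathscr P$ consist of all $P$ with $P([1\ 0])=1/2$ and $P([0\ 1])=0$. Then $P(y_1=1)$ ranges over $[1/2,1]$ and $P(y_2=1)$ over $[0,1/2]$. So $\hat Y^*$ contains all four vectors and $\hat R^*$ contains both rankings.

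However, $\mathbb E_P(y_1-y_2)=1/2$ for every $P\in\mathscr P$. The function $y_1-y_2$ equals $\ell_H([0\ 1],y)-\ell_H([1\ 0],y)$. It also equals the loss of ranking $\lambda_2$ first minus the loss of ranking $\lambda_1$ first. Thus neither the vector $[0\ 1]$ nor the ranking with $\lambda_2$ first is maximal.

Identity (2) also gives an exact test. An arbitrary ranking $r'$ dominates $r$ if and only if

$$\inf_{P\in\mathscr P}\sum_{k=1}^m\big(r(k)-r'(k)\big)P(y_k=1)>0.$$

This is the criterion of [3, Proposition 1], with its terms collected by label.

### 3.3. Discussion about weighted losses

The ranking loss is often multiplied by a weight $w(y)$, for instance to normalize it. For a single probability, it is then optimal to sort the labels by $\mathbb E_P(w(y)y_i)$ [5]. Whether an efficient outer approximation exists for sets of probabilities was left open in [7, Sections 3.2 and 5]. It does, because (3) holds separately for each $y$.

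**Proposition 3.** *Let $w:\mathscr Y\to\mathbb R$ be any function. If*

$$\underline{\mathbb E}\big(w(y)y_i\big)>\overline{\mathbb E}\big(w(y)y_j\big),$$

*then every ranking that is maximal for the loss $w(y)\ell_R(r,y)$ places $\lambda_i$ above $\lambda_j$.*

*Proof.* Suppose $r(i)>r(j)$, and exchange the two positions to obtain $r'$. Multiply (3) by $w(y)$. Under every $P\in\mathscr P$, the expected loss of $r$ exceeds that of $r'$ by

$$\big(r(i)-r(j)\big)\Big(\mathbb E_P\big(w(y)y_i\big)-\mathbb E_P\big(w(y)y_j\big)\Big)\ \ge\ \underline{\mathbb E}\big(w(y)y_i\big)-\overline{\mathbb E}\big(w(y)y_j\big)>0.$$

Hence $r'$ dominates $r$. ∎

The approximation again uses $2m$ bounds, now on the weighted marginals. The choice $w\equiv1$ gives back Proposition 2.

## 4. Conclusions

The outer approximations of [7] follow from changing one term of the Hamming loss and two terms of the ranking loss. The only combinatorial fact needed is that the $t$th relevant label, in position $q$, lies below $q-t$ irrelevant ones. This count replaces the pairwise bookkeeping of the earlier arguments, and it applies unchanged when the loss is weighted.

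## References

[1] N. Ailon. Online ranking: discrete choice, Spearman correlation and other feedback. arXiv:1308.6797, 2013.

[2] Y. C. Carranza Alarcón and S. Destercke. Skeptical binary inferences in multi-label problems with sets of probabilities. arXiv:2205.00662, 2022.

[3] Y. C. Carranza Alarcón and V.-L. Nguyen. Skeptical inferences in multi-label ranking with sets of probabilities. arXiv:2210.08576, 2022.

[4] S. Chaudhuri and A. Tewari. Online ranking with top-1 feedback. In *AISTATS*, 2015. arXiv:1410.1103.

[5] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *ICML*, pages 1319–1326, 2012.

[6] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88(1–2):5–45, 2012.

[7] S. Destercke. Multilabel predictions with sets of probabilities: the Hamming and ranking loss cases. *Pattern Recognition*, 48(11):3757–3765, 2015.

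[8] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[9] H. B. Mann and D. R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics*, 18(1):50–60, 1947.

[10] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
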